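\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\Fb}{\overline F}
\newcommand{\so}{\mathsf o}
\newcommand{\sd}{\mathsf d}

\title{Partial demand transfer under real-time route recommendations:\\ a topological characterization for acyclic networks with ample storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navigation apps can cause \emph{partial demand transfer}: a network that carries its whole demand without recommendations delivers only part of it once some drivers follow them. In the original two-route example, the cause is that a route has no room for a queue. We ask whether enough room removes the problem. We study a cell model on acyclic networks with one origin and one destination, in which travel times grow without bound with the queues. A fraction $\alpha$ of the drivers is rerouted at every junction. The others keep habits that would carry the whole demand strictly within capacity. If the habits are given by one matrix of turning ratios, sufficient storage yields full transfer on every such network, for every $\alpha$ and every initial state. If habitual drivers follow individual routes, topology decides. Sufficient storage, depending on the initial volume, yields full transfer when there is no \emph{weaving link}, i.e., no link that follows a merge and precedes a diverge between two consecutive cut nodes. Every other network, possibly after closing some links, admits for each $\alpha\in(0,1)$ an instance in which some trajectory loses a fixed fraction of the demand even with unlimited storage. These instances have affine travel times and are loaded close to capacity. Started empty, they transfer the whole demand at both $\alpha=0$ and $\alpha=1$. Six links suffice for this paradox.
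\end{abstract}

\section{Introduction}

The first task of a road network is to deliver the vehicles that enter it. Today these vehicles form two populations: some drivers follow their habits, while others follow an app that redirects them as congestion evolves. Much of the theory of this coexistence concerns travel times. A more basic question is whether recommendations can reduce the number of vehicles that get through.

Toso, Frasca and Kibangou \cite{tfk} showed that they can. On two parallel routes with supply and demand constraints, they proved convergence to an equilibrium. When the \emph{penetration rate} of the app is large, this equilibrium may leave part of the demand at the origin. They called the effect \emph{partial demand transfer} and left open its characterization on networks with internal nodes, where monotonicity and contractivity are not available.

Their mechanism is a lack of storage. The attractive route cannot hold a queue, so its travel time never rises enough to divert the informed users. One may therefore expect the problem to disappear if links can hold long queues that the app can see. This paper determines the acyclic networks with one origin and one destination on which that expectation is correct.

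\subsubsection*{Contribution}
Throughout, the habits are strictly feasible, travel times are unbounded, vehicles mix proportionally within each link, and the app avoids routes that are much slower than the best one. The last condition covers logit routing at every positive level of compliance. We prove three results.

First, if the habitual users share one matrix of turning ratios, then a finite amount of storage gives full transfer on every network (Theorem~\ref{t1}). This amount depends neither on the penetration rate nor on the initial state, which may be fully jammed.

Second, for general habits we characterize the safe topologies (Theorem~\ref{t2}). Without a weaving link, enough storage always gives full transfer. With one, at each penetration rate in $(0,1)$, some instance on a subnetwork has a trajectory that loses throughput even with unlimited storage.

Third, on a network with six links the loss occurs from the empty state, and it persists under large finite storage (Theorem~\ref{t3}). The same instance transfers its whole demand when nobody uses the app and when everybody does. Under logit routing it even has a fully transferring equilibrium at every penetration rate. The loss comes from an oscillation sustained jointly by the two populations. Our examples are loaded close to capacity, and we have not tried to make the loss large.

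\subsubsection*{Related works}
Partial transfer was studied further as a static game in \cite{tfk2}. Throughput losses due to spillback and route choice appear already in \cite{dag98}. For parallel routes, \cite{garjani} designs information that preserves free flow, and \cite{krall} finds that informing only some drivers can help when information is delayed. App-induced oscillations are studied in \cite{bianchin}. Throughput optimality on general networks is known for monotone distributed routing \cite{cls}, which acts on all vehicles and uses local information.

The closest results concern instantaneous dynamic equilibria in point-queue networks \cite{ghs}, where all users are informed. The report \cite[Sec.~10.42]{senge} announces bounded queues in that model below the minimum cut, for one destination. Its argument is that, near a record queue, the queued links form a cut that drains the network. Lemma~\ref{drain} is built on the same principle. With habitual users, however, vehicles that cross such a cut may run into further queues, and we replace the cut by a last-exit decomposition.

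Theorem~\ref{t2} is in the spirit of the topological characterizations of Braess's paradox \cite{milch} and of its informational version \cite{ibp}; see \cite{chen} for flows over time. It concerns throughput rather than cost, and the resulting class differs from those of \cite{milch,ibp}. Instability below capacity, and its study through fluid models, come from multiclass queueing theory \cite{ks,rs,dai}. The classical examples use scheduling rules and cyclic flows between stations. Here the network is acyclic, and the feedback is closed by the app.

\subsubsection*{Paper organization}
Section~\ref{s2} introduces the model. Section~\ref{s3} gives the results that hold on every network, and Section~\ref{s4} gives the topological characterization. Section~\ref{s5} concludes. The oscillating trajectories are constructed in Appendix~\ref{app}.

\section{Model description}\label{s2}

A \emph{network} $\G$ is a directed acyclic multigraph with $n$ links, an origin $\so$ and a destination $\sd$, in which every link lies on a \emph{route} from $\so$ to $\sd$. A \emph{subnetwork} is a union of routes. An access road $A$ brings the demand $\Phi>0$ to the origin.

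Link $i$ holds $x_i$ vehicles, its \emph{volume}. It has capacity $F_i>0$, demand $d_i(x_i)=\min\{v_ix_i,F_i\}$ with $v_i>0$, and critical volume $C_i=F_i/v_i$. Its supply $s_i$ is a nonincreasing Lipschitz function that vanishes at the jam volume $B_i$ \cite{dag95}. We also allow \emph{unlimited storage}, meaning $B_i=\infty$ and $s_i\equiv\infty$.

A fraction $\alpha\in[0,1]$ of the demand is \emph{informed} and forms class $*$. The remaining users are \emph{habitual}. They are divided into finitely many \emph{types} $k\in\mathcal K$, with shares $\pi^k$ summing to one. If $x_i^k$ is the volume of class $k\in\mathcal K\cup\{*\}$ on link $i$, the class demands are
\[
D_i^k=x_i^k\min\{v_i,F_i/x_i\},\qquad D_A^*=\alpha\Phi,\qquad D_A^k=(1-\alpha)\pi^k\Phi\quad(k\in\mathcal K).
\]
Thus classes share $d_i(x_i)$ in proportion to their volumes. A fraction $r_{ij}^k$ of $D_i^k$ is directed to each link $j$ that follows $i$, and these fractions sum to one. With the proportional junction rule of \cite{lcs}, the flows are
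\[
f_{ij}^k=\gamma_j\,r_{ij}^kD_i^k,\qquad \gamma_j=\min\Big\{1,\ s_j(x_j)\Big/\sum_{i,k}r_{ij}^kD_i^k\Big\},
\]
and the dynamics is
\begin{equation}\label{ode}
\dot x_j^k=\sum_i f_{ij}^k-\sum_l f_{jl}^k,\qquad \dot x_A=\Phi-\sum_{j,k}f_{Aj}^k .
\end{equation}
For a link $j$ ending at $\sd$, the outflow term is $D_j^k$. On two parallel links, with the supply functions of \cite{tfk}, the link totals obey the model of that paper.

\subsection{Routing ratios and travel times}
The ratios of the habitual types are constant. One type gives the usual turning-ratio model, while one type per route describes drivers who keep individual routes. The \emph{nominal flows} are
\[
\lambda_A^k=\pi^k\Phi,\qquad \lambda_j^k=\sum_i\lambda_i^kr_{ij}^k,\qquad \lambda_j=\sum_{k\in\mathcal K}\lambda_j^k .
\]
As in \cite{tfk}, the network is required to work without the app.

\begin{assum}[Feasible habits]\label{a1}
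The margin $\mu:=\min_i(F_i-\lambda_i)$ is positive.
\end{assum}

Link $i$ has a travel time $\tau_i(x_i)$, and travel times add along paths. Let $\Delta_j(x)\geq0$ be the time of the fastest path to $\sd$ that starts with link $j$, minus the time of the fastest path from the tail of $j$ to $\sd$.

\begin{assum}[Responsive recommendations]\label{a2}
Each $\tau_i:[0,\infty)\to(0,\infty)$ is locally Lipschitz, strictly increasing and unbounded. The ratios $r_{ij}^*(x)$ are locally Lipschitz and satisfy $r_{ij}^*(x)\leq\omega(\Delta_j(x))$, where the \emph{modulus} $\omega$ is nonincreasing and tends to $0$ at infinity.
\end{assum}

The main example is \emph{logit routing}. Fix $\eta>0$ and positive link weights, and let $\rho_P$ and $\tau_P$ be the product of the weights and the sum of the travel times along a path $P$. Then $r_{ij}^*$ is proportional to $\sum_P\rho_Pe^{-\tau_P/\eta}$, where the sum is over the paths to $\sd$ that start with $j$. A modulus is $We^{-\Delta/\eta}$, with $W$ depending only on the graph and the weights.

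Both assumptions are in force throughout. The vector field is locally Lipschitz and bounded, so trajectories exist and are unique.

\subsection{Storage and demand transfer}
No flow in the network exceeds $\Fb:=\Phi+\sum_iF_i$.

\begin{defi}[Storage]
A link \emph{has storage $K$} if $s_i(x_i)\geq\Fb$ for all $x_i\leq K$.
\end{defi}

Such a link accepts all arrivals until it holds $K$ vehicles. In \cite{tfk} the supply never exceeds $F_i$, so no queue can form inside a route. When we vary the storage, the functions $d_i$ and $\tau_i$ stay fixed.

\begin{defi}[Full and partial transfer]
Let $Y(t)$ be the number of vehicles delivered to $\sd$ by time $t$. A trajectory has \emph{full transfer} if $\Phi t-Y(t)$ is bounded. It has \emph{partial transfer} if $\limsup_{t\to\infty}Y(t)/t<\Phi$.
\end{defi}

\section{Equilibria and full transfer on general networks}\label{s3}

With enough storage there is no static obstruction to full transfer.

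\begin{prop}[Fully transferring equilibrium]\label{eq}
Under logit routing, for every $\alpha$ and all sufficiently large storage, system \eqref{ode} has an equilibrium with full transfer.
\end{prop}

\begin{proof}
For $\alpha=0$ take $x_i^k=\lambda_i^k/v_i$. Otherwise we use Fisk's program \cite{fisk} with capacity constraints. Given informed route flows $z_P\geq0$ of total $\alpha\Phi$, put $f_i=(1-\alpha)\lambda_i+\sum_{P\ni i}z_P$. Minimize the convex function
\[
\eta\sum_Pz_P\log(z_P/\rho_P)+\sum_i\int_0^{f_i}\tau_i(f/v_i)\,df
\]
subject to $f_i\leq F_i$. A route decomposition of $\alpha\lambda$ is strictly feasible, so there are Lagrange multipliers $\psi_i\geq0$, which vanish where $f_i<F_i$. Define $x_i$ by $\tau_i(x_i)=\tau_i(f_i/v_i)+\psi_i$. Then $d_i(x_i)=f_i$, and optimality gives $z_P\propto\rho_Pe^{-\tau_P(x)/\eta}$. These are the route flows generated by the logit ratios. Dividing each $x_i$ among the classes in proportion to their flows gives the equilibrium.
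\end{proof}

The next result concerns all trajectories, whether or not they converge.

\begin{thm}[Common turning ratios]\label{t1}
Suppose there is one habitual type. There is $K$, independent of $\alpha$, with the following property. If every link has storage $K$, then from every initial state all supply constraints become inactive in finite time, and transfer is full.
\end{thm}

We state the main estimate in a form that will also serve in Section~\ref{s4}. A \emph{cut node} is a node that lies on every route. A \emph{segment} is the part of $\G$ between two cut nodes, its \emph{entry} and \emph{exit}. Fix a segment, and let $\mathcal A$ be the set of links ending at its entry, with $\mathcal A=\{A\}$ if the entry is $\so$.

Let $H$ be a nonempty set of links of the segment, called \emph{heavy}. Its other links are \emph{light}. For $i$ in the segment or in $\mathcal A$, let $h_i^k$ be the probability that a user who leaves $i$ and follows the ratios of type $k$ reaches the exit on light links only. Let $h_i^*=1$ if some light path, possibly empty, joins the head of $i$ to the exit, and $h_i^*=0$ otherwise. Put
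\[
h_i=\sum_{k\in\mathcal K}\frac{\lambda_i^k}{\lambda_i}h_i^k\quad\text{if }\lambda_i>0,\qquad h_i=\min_{k\in\mathcal K}h_i^k\quad\text{if }\lambda_i=0 .
\]
Note that $h_i\leq h_i^*$. Classifying the nominal traffic by the last link of $\mathcal A\cup H$ that it uses gives $\sum_{i\in\mathcal A\cup H}\lambda_ih_i=\Phi$. A heavy link that is last in topological order has $h_i=1$. Hence
\begin{equation}\label{last}
\Gamma_H:=\sum_{i\in\mathcal A}\lambda_ih_i+\sum_{i\in H}F_ih_i\ \geq\ \Phi+\mu .
\end{equation}

Call a trajectory \emph{$b$-balanced} on the segment if the following holds for every $H$ and every time interval, of length $T$, on which $x_i\geq C_i$ for all $i\in H$. At most $\Phi T+b$ vehicles enter the segment during the interval, and
\begin{equation}\label{bal}
\int\sum_{i\in\mathcal A\cup H}\ \sum_{k\in\mathcal K\cup\{*\}}h_i^kD_i^k\,dt\ \geq\ \Gamma_HT-b .
\end{equation}

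\begin{lem}[Balanced segments drain]\label{drain}
For each $b\geq0$ there are $K_b$ and $T^*$, independent of $\alpha$, of the supplies and of the initial state, with the following property. Suppose that the links of the segment have storage $K_b$, that those ending at its exit discharge their whole demand, and that the trajectory is $b$-balanced. Then the total volume $X$ of the segment satisfies
\begin{equation}\label{bound}
X(t)\leq\max\big\{K_b,\ X(0)+\Fb T^*-\tfrac\mu4(t-T^*)\big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $\epsilon=\mu/(2n\Fb)$, and choose $\Delta$ with $\omega(\Delta)\leq\epsilon$. Starting from $L_0=\max_iC_i$, define
\[
T_l=4(nL_l+2b)/\mu,\qquad L_l'=L_l+\Fb T_l,\qquad L_{l+1}=L_l''+\Fb T_l,
\]
where $L_l''\geq L_l'$ is so large that $\min_i\tau_i(L_l'')\geq\Delta+n\max_i\tau_i(L_l')$. Set $K_b=nL_n$ and $T^*=T_{n-1}$.

Suppose $t\geq T^*$ and $X(t)>K_b$. Some link of the segment has volume above $L_n$. Therefore one of the $n$ intervals $(L_l,L_{l+1}]$, $0\leq l<n$, contains none of its link volumes. Let $H$ consist of its links with $x_i(t)>L_{l+1}$. Since $|\dot x_i|\leq\Fb$, throughout $[t-T_l,t]$ heavy links hold at least $L_l''$ vehicles and light links hold at most $L_l'$. In this window, then, $\gamma_j=1$ for light $j$. Moreover, if $h_i^*=1$ and $i$ does not end at the exit, every link $j$ after $i$ that does not start a light path to the exit has $\Delta_j\geq\Delta$. For each $i$ not ending at the exit we obtain
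\[
\sum_{j\text{ light}}h_j^kf_{ij}^k=h_i^kD_i^k\quad(k\in\mathcal K),\qquad
\sum_{j\text{ light}}h_j^*f_{ij}^*\geq(h_i^*-n\epsilon)D_i^* .
\]

Let $Z$ be the number of vehicles that have left the segment, plus $\sum_{j\text{ light}}\sum_kh_j^kx_j^k$. The outflow of class $k$ from link $i$ increases $Z$ at rate at least $h_i^kD_i^k$, up to the error $n\epsilon D_i^*$ for the informed class. If $i$ is light, it also decreases $Z$ at rate at most $h_i^kD_i^k$. Thus
\[
\dot Z\geq\sum_{i\in\mathcal A\cup H}\sum_kh_i^kD_i^k-\mu/2 .
\]
By \eqref{last} and \eqref{bal}, $Z$ grows by at least $(\Phi+\mu/2)T_l-b$ over the window. At time $t$ the light links contribute at most $nL_l$ to $Z$. Hence
\[
X(t)-X(t-T_l)\leq-\mu T_l/2+nL_l+2b=-\mu T_l/4 .
\]
Repeat this step backward until reaching a time that is smaller than $T^*$ or at which $X\leq K_b$. This gives \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
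Take the whole network as the segment. With one type, $h_i^k\geq h_i$ for both classes. The total demand is $F_i$ on a heavy link and $\Phi$ on $A$, so every trajectory is $0$-balanced. Let $K$ be the constant of Lemma~\ref{drain} for $b=0$. By \eqref{bound}, eventually $X\leq K$. From then on every $\gamma_j$ equals one and $x_A$ is constant.
\end{proof}

\begin{corol}[Nobody or everybody informed]\label{ends}
For any number of types and sufficiently large storage, the trajectory from the empty network has full transfer if $\alpha\in\{0,1\}$.
\end{corol}

\begin{proof}
For $\alpha=0$, induction in topological order gives $x_i^k\leq\lambda_i^k/v_i$. For $\alpha=1$ the habits do not affect the trajectory. We may therefore merge the types into one, with ratios $\sum_k\lambda_i^kr_{ij}^k/\lambda_i$ wherever $\lambda_i>0$. The nominal link flows are unchanged, and Theorem~\ref{t1} applies.
\end{proof}

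\section{Partial demand transfer and network topology}\label{s4}

A \emph{block} is a segment between two consecutive cut nodes.

\begin{defi}[Weaving link]
A link is a \emph{weaving link} if at least two paths join the entry of its block to its tail, and at least two paths join its head to the exit of its block.
\end{defi}

Subnetworks of a network without weaving links have none. The Wheatstone bridge has none. Neither do the series of linearly independent networks of \cite{ibp}, since a weaving link yields a route of its block with no link of its own. Two networks that do have one are built on the chain
\[
\so\ \overset{1,\,2}{\rightrightarrows}\ q\ \overset{m}{\longrightarrow}\ p\ \overset{3,\,4}{\rightrightarrows}\ \sd .
\]
The series-parallel network $\G_1$ adds a link $g:\so\to\sd$ to this chain. The network $\G_2$ adds instead two links, $5:\so\to p$ and $g:q\to\sd$.

\begin{thm}[Topological characterization]\label{t2}\leavevmode
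\begin{enumerate}
\item[(a)] Suppose $\G$ has no weaving link. For all parameters satisfying Assumptions~\ref{a1} and~\ref{a2} and every $X_0$, there is $K$ with the following property. If every link has storage $K$, then for every $\alpha$ and every initial state of total volume at most $X_0$, no supply constraint is ever active and transfer is full.
\item[(b)] Suppose $\G$ has a weaving link. For every $\alpha\in(0,1)$ and every modulus $\omega$, there are a subnetwork, parameters with affine travel times and feasible habits, and an initial state with the following property. With unlimited storage, transfer is partial for every app with modulus $\omega$.
\end{enumerate}
\end{thm}

On $\G_1$ more is true.

\begin{thm}[A loss that does not shrink with storage]\label{t3}
For every $\alpha\in(0,1)$ and every modulus $\omega$ there are parameters on $\G_1$, with affine travel times and feasible habits consisting of three fixed routes, and constants $\delta,K^*>0$, such that
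\[
\limsup_{t\to\infty}Y(t)/t\leq\Phi-\delta
\]
for every app with modulus $\omega$ and every initial state with $x_i\leq C_i$ and habitual users on their routes. This holds with unlimited storage. It also holds whenever, for some $K\geq K^*$, every link has storage $K$ and jam volume at most $2K$.
\end{thm}

By Corollary~\ref{ends}, these instances, started empty and given enough storage, have full transfer at $\alpha=0$ and at $\alpha=1$. By Theorem~\ref{t1}, they have full transfer at every $\alpha$ if the habitual routes are replaced by common turning ratios with the same link flows.

\begin{rem}[Traffic interpretation]
In $\G_1$, one group of habitual users takes links $1,m,3$ and another takes links $2,m,4$. When the chain looks free, informed users rush in and hold up the first group on link 1. This queue does not deter them, because link 2 is nearly empty. Once $m$ is congested, the app switches to $g$. The delayed group then leaves link 1 as a platoon, which overloads link 3 while link 4 is underused. As long as the queue on link 3 lasts, the app admits only the informed users that link 4 can take, and $m$ runs below capacity. When this queue clears, the rush starts again. The capacity of $m$ lost in each cycle is never recovered.
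\end{rem}

\subsection{Networks without weaving links}

\begin{proof}[Proof of Theorem~\ref{t2}(a)]
It suffices to bound the volume under unlimited storage, uniformly in $\alpha$ and in the initial state. The trajectory is then unchanged when the storage exceeds this bound. We treat the blocks in order. Assume the volume upstream of a block is bounded. By Lemma~\ref{drain}, it is enough to prove that the trajectory is $b$-balanced on the block for some $b$. All $O(1)$ terms below are uniform in time, in $\alpha$ and in the initial state.

By conservation, in topological order, each upstream link $i$ has discharged $(1-\alpha)\lambda_i^kt+O(1)$ users of type $k$ by time $t$. Likewise, $\alpha\Phi t+O(1)$ informed users have reached the entry. This gives the bound on arrivals. Since $h_i^*$ is the same for all $i\in\mathcal A$ and is at least each $h_i$, the links of $\mathcal A$ contribute at least $T\sum_{i\in\mathcal A}\lambda_ih_i-O(1)$ to \eqref{bal}. It remains to show, for each link $i$ of the block and each time interval, that
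\begin{equation}\label{mix}
\int\sum_{k\in\mathcal K}h_i^kD_i^k\,dt\geq h_i\int\sum_{k\in\mathcal K}D_i^k\,dt-O(1).
\end{equation}
This is clear if $\lambda_i=0$. It is also clear if only one path joins the head of $i$ to the exit, because then $h_i^k$ does not depend on $k$.

Otherwise only one path joins the entry to the tail of $i$. We claim that, for each link $j$ of this path and for $j=i$, the cumulative outflow of type $k$ is $E_j^k=\lambda_j^k\Theta_j+O(1)$, with a function $\Theta_j(t)$ common to all types. By induction, the initial volume plus the cumulative inflow of type $k$ into $j$ is $\lambda_j^k\Theta+e^k$ with $e^k$ bounded. Here $\Theta=(1-\alpha)t$ for the first link, and otherwise $\Theta$ is the function of the unique preceding link. With $a(t)=\min\{v_j,F_j/x_j\}$ we have
\[
\dot E_j^k=a\,(\lambda_j^k\Theta+e^k-E_j^k).
\]
Define $\Theta_j$ by $\dot\Theta_j=a(\Theta-\Theta_j)$ and $\Theta_j(0)=0$. The difference $R=E_j^k-\lambda_j^k\Theta_j$ solves $\dot R=a(e^k-R)$ with $R(0)=0$, so $|R|\leq\sup|e^k|$. This proves the claim, and \eqref{mix} follows from the definition of $h_i$.
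\end{proof}

\subsection{Networks with a weaving link}

An \emph{expansion} of $\G_1$ or $\G_2$ is obtained by replacing $\so$ with a tree directed away from the origin, $\sd$ with a tree directed toward the destination, and $m$ with a path whose first link we still call $m$. The added links are \emph{connectors}, and the others are \emph{main links}.

\begin{lem}[The two obstructions]\label{graph}
A network with a weaving link contains an expansion of $\G_1$ or $\G_2$ as a subnetwork.
\end{lem}

\begin{proof}
Keeping one path through each other block, we may assume that $\G$ is a block. There is a path $Q$ of positive length from an inner node $q$ with two incoming links $1,2$ to an inner node $p$ with two outgoing links $3,4$. Choose $Q$ with as few links as possible. Its inner nodes then have one incoming and one outgoing link.

Suppose some route $R$ avoids both $q$ and $p$, and hence all of $Q$. At each node select one incoming and one outgoing link, where these exist, preferring those of $R$. Follow the selected incoming links back from links 1 and 2, and the selected outgoing links forward from links 3 and 4. This gives a tree on ancestors of $q$, which meets $R$ in an initial part, and a tree on descendants of $p$, which meets $R$ in a final part. By acyclicity the trees are disjoint, and some link $g$ of $R$ lies between them. Together with $R$ and $Q$, we have an expansion of $\G_1$.

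Suppose now that every route meets $q$ or $p$. Neither is a cut node. So some route $R_1$ avoids $q$ and enters $p$ by a link 5 outside $Q$, and some route $R_2$ avoids $p$ and leaves $q$ by a link $g$ outside $Q$. The part of $R_1$ before $p$ and the part of $R_2$ after $q$ share no node, since joining them there would give a route avoiding both $q$ and $p$. Select incoming links preferring $R_1$ and outgoing links preferring $R_2$. Follow them back from $1,2,5$ and forward from $3,4,g$. The first tree lies on ancestors of $q$ and on $R_1$ before $p$. The second lies on descendants of $p$ and on $R_2$ after $q$. They are disjoint, and we have an expansion of $\G_2$.
\end{proof}

Theorems~\ref{t2}(b) and~\ref{t3} thus reduce to constructions on these expansions, which are given in Appendix~\ref{app}.

\section{Conclusion}\label{s5}

On acyclic networks with one origin, one destination and feasible habits, partial demand transfer can have two different causes. The first is a shortage of storage. It is the only cause when habitual users share their turning ratios or when there is no weaving link. The second is an oscillation that regroups habitual users by route, and it survives unlimited storage. It cannot be seen in a model that represents habits by common turning ratios, even one with the correct link flows.

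We have proved boundedness rather than convergence, and the storage required by Lemma~\ref{drain} grows quickly with the size of the network. The counterexamples use links with very different travel-time slopes. It remains open how large the loss can be, and whether the characterization persists for first-in first-out links whose delay is the queue length divided by the capacity.

\appendix
\section{Proof of Theorems~\ref{t2}(b) and~\ref{t3}}\label{app}

Fix $\alpha\in(0,1)$ and $\omega$, and put $u=1-\alpha$.

\subsection{The instances and their fluid limits}

In both networks, type I takes $(1,m,3)$ and type II takes $(2,m,4)$, each with nominal flow 1. In $\G_1$, type III takes $g$ with nominal flow $\Phi-2$. In $\G_2$, type III takes $(2,g)$ and type IV takes $(5,4)$, each with nominal flow $\Lambda$, so that $\Phi=2+2\Lambda$. The table lists limiting capacities $F_i$ and slopes $\sigma_i$. Its constants depend only on $\alpha$ and are fixed in Sections~\ref{c1} and~\ref{c2}.
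\[
\begin{array}{cc|ccccccc}
&&1&2&m&3&4&5&g\\\hline
\G_1&F_i&1+\alpha+\kappa&1&2&1+\alpha/2&1&&\Phi-2\\
&\sigma_i&0&1&1&1/\varepsilon&1/\varepsilon&&\\\hline
\G_2&F_i&1+\alpha&\Lambda+1+2\alpha&2&1+\alpha-\chi&\Lambda+1&\Lambda&\Lambda\\
&\sigma_i&1/M&1&1&1&1&1/N&
\end{array}
\]
For small $\nu>0$, the actual instance has $v_i=1$, capacities $F_i+\nu$ on the main links, and
\[
\tau_i(x_i)=1+(\sigma_i+\nu)x_i\quad(i\neq g),\qquad \tau_g(x_g)=1/\nu+\nu x_g .
\]
Connectors start empty. They have travel time $1+x_i$ and a fixed capacity larger than $\Phi$ plus all the main capacities. Their volumes and travel times therefore stay bounded, uniformly in $\nu$. Assumption~\ref{a1} holds.

Storage is unlimited for now, except that on $\G_1$ itself we allow any supply on $g$. This supply does not enter the flows into the other links.

Let $z$ be the vector of class volumes on the main links other than $g$, with each type restricted to its route. A \emph{fluid solution} is a nonnegative Lipschitz path $z(t)$, with nonnegative class flows on $\G_1$ or $\G_2$, that satisfies the following conditions almost everywhere.
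\begin{enumerate}
\item Each class arrives at its prescribed rate and is conserved, and each type follows its route. Users sent to $g$ leave the system.
\item Link $i\neq g$ discharges at most $F_i$. If $x_i>0$, it discharges class $k$ at rate $F_ix_i^k/x_i$.
\item Informed users enter a link only if it starts a fastest path to $\sd$, where link $i\neq g$ takes time $\sigma_ix_i$ and $g$ takes time 1.
\end{enumerate}
Fluid solutions need not be unique. We write $f_m\leq2$ for the outflow of $m$.

\begin{lem}[Fluid limits]\label{limit}
Take any sequence of trajectories with $\nu\to0$ and apps of modulus $\omega$. On each, choose a time $\bar t$ and put $\ell=\tau_g(x_g(\bar t))$. If $z(\bar t)/\ell$ is bounded, then along a subsequence $z(\bar t+\ell t)/\ell$ and the similarly rescaled cumulative flows converge locally uniformly to a fluid solution. Moreover, $\tau_g(x_g(\bar t+\ell t))/\ell\to1$ locally uniformly.
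\end{lem}

\begin{proof}
The rescaled functions are uniformly Lipschitz, so a subsequence converges. The last claim follows from $|\frac{d}{dt}\tau_g|\leq\nu\Fb$. Since $\ell\geq1/\nu\to\infty$, the volumes and travel times of the connectors vanish after rescaling. This gives condition 1. Where a limiting volume is positive, the actual link is above its critical volume, which gives condition 2.

Suppose that at time $t$ a main link $i$ does not start a fastest path in the limit. On the path that leads through connectors to $i$ and ends with $i$, let $j$ be the first link that lies on no limiting fastest path. Near $t$, $\Delta_j$ is at least a positive multiple of $\ell$. The informed flow into $j$ thus tends to zero. The connectors after $j$ hold a bounded volume, so the limiting informed flow into $i$ vanishes near $t$.
\end{proof}

\begin{lem}[A cycle with a loss]\label{cycle}
For each of $\G_1$ and $\G_2$ there are a nonempty compact set $S$ and a time $T$ with the following property. Every fluid solution starting in $S$ has a time $t\in[1,T]$ such that
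\[
z(t)\in\operatorname{int}S,\qquad\int_0^t(2-f_m)\geq2 .
\]
The interior is relative to the nonnegative orthant. On $\G_1$, every fluid solution starting at $0$ reaches $\operatorname{int}S$ by time $T$.
\end{lem}

We first deduce the theorems. For all small $\nu$, every actual trajectory has the following property. If $z/\tau_g\in S$ at a time $t_j$, and $\ell_j$ is the value of $\tau_g$ at that time, then there is $t_{j+1}\in[t_j+\ell_j,t_j+T\ell_j]$ at which $z/\tau_g\in S$ again, and
\[
\int_{t_j}^{t_{j+1}}(2+\nu-f_m)\geq\ell_j\geq(t_{j+1}-t_j)/T .
\]
Indeed, by Lemma~\ref{limit}, a sequence of counterexamples with $\nu\to0$ would contradict Lemma~\ref{cycle}. The same argument shows that, on $\G_1$, the initial states of Theorem~\ref{t3} lead to a time $t_0$ with $z/\tau_g\in S$. For Theorem~\ref{t2}(b) we simply start with $x_g=0$ and $\nu z\in S$.

Since $\ell_j\leq\ell_0+\nu\Fb t_j$, for small $\nu$ we have $t_{j+1}\leq2t_j$ for all large $j$. The integrand above is nonnegative, so the upper limit of the average outflow of $m$ is at most $2+\nu-1/(2T)$. Every route uses exactly one of $m$, $g$ and, in $\G_2$, link 5. The limiting capacities of these links sum to $\Phi$. Hence, for small $\nu$,
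\[
\limsup_{t\to\infty}Y(t)/t\leq\Phi+3\nu-\frac1{2T}\leq\Phi-\frac1{4T}.
\]

Finally, suppose $B_g\leq2K$ on $\G_1$. Then $\ell_j\leq1/\nu+2\nu K$, so the other volumes never exceed $C(1/\nu+2\nu K)$, where $C$ is independent of $\nu$ and $K$. This is at most $K$ if $\nu\leq1/(4C)$ and $K\geq K^*:=2C/\nu$. Imposing supplies with storage $K$ on the other links therefore does not change the trajectory. This proves both theorems.

\medskip
It remains to prove Lemma~\ref{cycle}. Statements about derivatives hold almost everywhere. We use freely that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Let $y_1,y_m$ be the volumes of type I on links $1,m$, and let $\varphi$ be the flow of type I into $m$. Three facts apply to both networks.
\begin{itemize}
\item[(F1)] An upper bound on the share of a class in the inflow of a link also bounds its share in the volume, provided it does so initially or the link starts empty. This follows from condition 2.
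\item[(F2)] While link 1 is nonempty and receives no informed users, $\dot x_1=u-F_1$, and the informed share $1-y_1/x_1$ is proportional to $x_1^{u/(F_1-u)}$. In particular, $\varphi=F_1y_1/x_1$ is nondecreasing.
\item[(F3)] Suppose $x_3>x_4$, and on $\G_2$ also $x_5>0$. Then $V:=x_4-y_1-y_m$ satisfies $\dot V\geq\alpha-(2-f_m)$. Indeed, all users reaching $p$ other than type I enter link 4, so $\dot V\geq f_m-1-u$.
\end{itemize}

\subsection{The cycle on $\G_1$}\label{c1}

Set
\[
\varepsilon=\alpha/10,\qquad a=(\alpha/8)^{3/u},\qquad\kappa=\alpha^2a/2000,\qquad\Phi=120/(\alpha\kappa).
\]
Let $S$ be the set of states with
\[
15/\kappa\leq x_1\leq2\Phi/\kappa,\qquad 2\leq x_m\leq4,\qquad x_2,x_3,x_4\leq1,
\]
in which types I and II each make up at most half of $x_m$.

Write $\theta=y_m/x_m$, and let $c=x_m+\min\{x_3,x_4\}/\varepsilon$ be the best travel time along the chain. The informed flow $J$ into links 1 and 2 equals $\alpha\Phi$ if $c<1$ and $0$ if $c>1$. While $x_2>0$, no informed user enters link 2. So $x_2$ decreases at rate $\alpha$ and then stays zero. Link 2 discharges between $u$ and 1. Hence $\dot x_m\leq\alpha+\kappa\leq2$, and
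\begin{equation}\label{two}
x_1>0\ \Rightarrow\ \dot x_m\geq\kappa,\qquad\qquad c<1\ \Rightarrow\ \dot x_1\geq\alpha\Phi/2 .
\end{equation}
In particular, at positive times $x_m=0$ implies $x_1=0$.

\paragraph{Step 1: the platoon fills link 3.}
Start in $S$. Until link 1 empties, $x_m\geq2$ and $J=0$. It empties at time $t_1=x_1(0)/(2\alpha+\kappa)\geq5/\kappa$, by which time $x_2=0$. On $[0,t_1]$ we have
\[
x_m\leq5+\kappa t_1\leq\xi:=2\kappa t_1,\qquad \xi\geq10 .
\]
By (F2), during the last $at_1$ units of time the informed share on link 1 is at most $\alpha/8$, so $\varphi\geq1+3\alpha/4$. Type I leaves $m$ at rate $2\theta$, and therefore
\begin{equation}\label{wall}
x_3(t_1)\geq\int_{(1-a)t_1}^{t_1}(2\theta-F_3)\geq\frac{\alpha at_1}{4}-\xi\geq\frac{249\,\xi}{\alpha}.
\end{equation}

We claim that $x_4(t_1)=0$. The share of type I in the inflow of $m$ is nondecreasing, $\theta$ moves toward this share, and $\theta(0)\leq1/2$. So $\{\theta>1/2\}$ is a final subinterval of $[0,t_1]$. By (F1), type II leaves $m$ at rate at most 1. Before the final subinterval, $\max\{x_3,x_4\}$ cannot increase: a strictly longer queue receives only its habitual type, and equal positive queues decrease because $F_3+F_4>2$. Thus $x_4\leq1$ when the subinterval begins. On it, $\dot x_4\leq1-2\theta<0$ whenever $x_4>0$, and the integral of $2\theta-1$ exceeds 1 by \eqref{wall}. The claim follows.

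\paragraph{Step 2: link $m$ empties.}
Let $t_2$ be the first time after $t_1$ with $x_m=0$ or $x_3=x_4$. We claim that on $[t_1,t_2)$
\begin{equation}\label{P}
x_1=0,\qquad c\geq1,\qquad\text{and either }x_4=0\text{ or }\theta\leq1/2 .
\end{equation}
This holds at $t_1$ and is preserved by limits. It suffices to extend it to the right of a time $t'$ at which it holds.

If $\theta(t')>1/2$, then $x_4$ stays zero just after $t'$. If $\theta(t')\leq1/2$, then $\dot x_4\geq1-2\theta\geq-\kappa\varepsilon/2$ just after $t'$, by continuity of $\theta$. In both cases \eqref{two} gives $\dot c\geq\kappa/2$ wherever $x_1>0$. Since $c<1$ forces $x_1>0$, the value of $c$ cannot fall below 1. Also $\dot c=0$ almost everywhere on $\{c=1\}$. So at almost every time with $x_1>0$ we have $c>1$, $J=0$ and $\dot x_1<0$. Hence $x_1$ stays zero. Types I and II then both enter $m$ at rate $u$, and $\theta\leq1/2$ is preserved by (F1). This proves \eqref{P}.

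On $[t_1,t_2)$, $x_m$ decreases at rate $2\alpha$ whenever $J=0$, and in particular whenever $x_m>1$. So $x_m\leq\xi$. By (F3), $x_4\geq V\geq-\xi+\alpha(t-t_1)$, so $J=0$ after time $t_1+2\xi/\alpha$. Consequently $t_2-t_1\leq3\xi/\alpha$. As $\dot x_3\geq-3/2$ and $\dot x_4\leq1$, we get
\[
x_3(t_2)\geq244\,\xi/\alpha,\qquad x_4(t_2)\leq3\xi/\alpha .
\]
Thus $x_m(t_2)=0$, and $c\geq1$ gives $x_4(t_2)\geq\varepsilon$.

\paragraph{Step 3: capacity is lost.}
Let $t_3$ be the first time after $t_2$ with $x_3=x_4$. Suppose $x_4(t)<\varepsilon$ for some $t\in(t_2,t_3)$, and let $t'$ be the last time in $[t_2,t]$ with $x_m=0$. By (F3), $x_4(t')=V(t')\leq V(t)<\varepsilon$. So $c(t')<1$, and $x_1$ is strictly increasing around $t'$. This contradicts $x_1(t')=0$.

Hence $x_4\geq\varepsilon$ on $[t_2,t_3)$. Whenever $x_1+x_m>0$ we then have $c>1$, and $x_1+x_m$ decreases. So $x_1=x_m=0$ throughout. Now $x_3$ decreases at rate $3\alpha/2$, while $x_4$ decreases at rate $\alpha$ until it reaches $\varepsilon$ and then stays there. By the bounds at $t_2$, link 4 reaches $\varepsilon$ first. Thus $x_3(t_3)=x_4(t_3)=\varepsilon$, and (F3) gives
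\[
\int_{t_2}^{t_3}(2-f_m)\geq\alpha(t_3-t_2)=\tfrac23\big(x_3(t_2)-\varepsilon\big)>2 .
\]

\paragraph{Step 4: the informed users rush in.}
Restart the clock at a state with $x_1=x_2=x_m=0$ and $x_3=x_4\in\{0,\varepsilon\}$. This includes the zero state. We have $x_m\leq2t$. While $x_3$ and $x_4$ are positive, their sum decreases at rate at least $\alpha/2$. By the choice of $\varepsilon$, $c<1$ for small $t>0$.

Let $t_4$ be the first positive time with $c=1$. Before $t_4$, \eqref{two} and (F1) give $\varphi\leq6/(\alpha\Phi)\leq1/2$. The shares of types I and II on $m$ are then at most $1/4$ and $u/2$. So $\max\{x_3,x_4\}$ decreases at rate at least $\alpha/4$ while positive, and
\[
c\leq2t+(1-5t/2)^+<1\qquad(0<t<1/2).
\]
Hence $t_4\geq1/2$, $x_3(t_4)=x_4(t_4)=0$ and $x_m(t_4)=1$. By \eqref{two}, $t_4\leq1/\kappa$ and $30/\kappa\leq x_1(t_4)\leq\Phi/\kappa$.

For the next $2/\kappa$ units of time, $J=0$, $\dot x_m=\kappa$, $x_1\geq24/\kappa$ and $y_1\leq3/\kappa$. So $\varphi\leq1/2$ still holds, the bounds on the shares persist, and $x_3=x_4=0$. At the end $x_m=3$, and the state is in $\operatorname{int}S$. The durations of all four steps are bounded in terms of $\alpha$. This proves Lemma~\ref{cycle} for $\G_1$.

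\subsection{The cycle on $\G_2$}\label{c2}

Here link 1 is filled by informed users who abandon link 5 when links 3 and 4 become congested. Set $\zeta=\alpha^2/2000$ and $\chi=\alpha\zeta/16$. Choose $M$ large, put $N=M^3$ and $T=10M/\alpha$, and finally choose $\Lambda$ large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$. The symbol $o(1)$ denotes a quantity that tends to zero as $\Lambda\to\infty$ with $M$ fixed, uniformly over the solutions considered.

Let $S$ be the set of states with
\[
\begin{gathered}
M/2\leq x_1\leq5M,\qquad y_1+x_3\leq\zeta M,\qquad x_2\leq5,\qquad x_m\leq2,\qquad x_4\leq3,\\
N-M^2\leq x_5\leq N+1,\qquad x_5^{\rm IV}\leq(1-\alpha/2)N .
\end{gathered}
\]
Put $w=\min\{x_m,\,1-\min\{x_3,x_4\}\}$. At the origin, informed users enter link 1, 2 or 5 only if the corresponding number among
\begin{equation}\label{choice}
x_1/M+w,\qquad x_2+w,\qquad x_5/N
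\end{equation}
is the smallest.

\paragraph{Step 1: bounds on $[0,T]$.}
We work up to the first time at which $x_5=N-2M^2$, and show that this level is not reached.

The sum $x_2+x_5$ decreases at rate at least $\alpha$ while it exceeds $N$. If $x_2>0$, this is because the two links receive at most $\Phi-u=F_2+F_5-\alpha$. If $x_2=0$, it is because \eqref{choice} excludes link 5. So $x_2+x_5\leq N+6$ always, and $x_2+x_5\leq N$ after time $6/\alpha$.

The volume $\beta$ of type II on link 2 therefore satisfies $\dot\beta\leq1-\Lambda\beta/(N+6)$. So $\beta\leq5$, and $\beta=o(1)$ for $t\geq1$. Similarly, $x_5^{\rm IV}$ decreases while it exceeds $u(N+6)$. Hence $x_5^{\rm IV}<(1-\alpha/2)N$ for $t>0$, and the share of type IV on link 5 is at most $1-\alpha/4$. It follows that $\dot x_4\leq1-\alpha\Lambda/4$ whenever $x_4>x_3$. After a time $o(1)$, during which $x_4\leq3$, we thus have
\[
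x_4\leq x_3,\qquad-2\leq\dot x_4\leq1,\qquad\dot w\geq-2 .
\]
For the lower bound on $\dot x_4$, note that link 4 receives the whole outflow $\Lambda$ of link 5 if $x_4<x_3$, and that $2\dot x_4\geq\Lambda-F_3-F_4$ if $x_4=x_3$.

No informed user enters $m$ if $x_m>1$ or if $x_3\geq x_4>1$. Hence
\begin{equation}\label{mono}
\begin{aligned}
x_m>1\ &\Rightarrow\ \tfrac{d}{dt}(x_m+\beta)=\varphi+u-2\leq0,\\
x_3\geq x_4>1\ &\Rightarrow\ \tfrac{d}{dt}(x_4+x_m-y_m+\beta)\leq u-1<0 .
\end{aligned}
\end{equation}
So $x_m\leq7$, $x_4\leq15$ and $w\geq-14$. By \eqref{choice}, $x_1\leq16M$ and $x_2\leq16$. Since $x_1+x_2+x_5$ decreases at rate at most $3\alpha$, we get $x_5\geq N-M^2-O(M)>N-2M^2$, as required. Also $\dot x_3\leq2$ when $x_3>x_4$, so the total volume is at most $2N$.

Finally, for $t\geq1$ we have
\begin{equation}\label{reg}
x_m+x_4\geq1-o(1),\qquad x_1/M+w\geq x_5/N-o(1).
\end{equation}
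On an interval of length $l$ where $x_m+x_4<1$, no informed user enters $g$, and the total volume grows by at least $(\alpha\Lambda-1)l-16$. On an interval where $x_1/M+w<x_5/N$, no informed user enters link 5, so $x_5$ decreases and $x_1+x_2$ grows at rate at least $\alpha(\Lambda-3)$. Intervals of both kinds therefore have length $o(1)$. On them the respective deficit grows at rate at most 4. This proves \eqref{reg}.

\paragraph{Step 2: links 3 and 4 clear.}
Let $t_0=10\zeta M/\alpha$. On $[0,t_0]$ we have $x_1\geq M/4$ and $y_1\leq11\zeta M/\alpha$, so $\varphi\leq\alpha/16$. Since $\dot y_m\leq\alpha/16-2y_m/7$, we have $y_m\leq\alpha/4$ after a time $O(1)$.

If $x_3>x_4$, then $\frac{d}{dt}(x_3+y_m)=\varphi-F_3$. If $x_3=x_4>0$, then $\dot x_3\leq-(\alpha-\chi)/2$. So $x_3+y_m$ decreases at rate at least $\alpha/8$ while $x_3>0$. Hence $x_3$ vanishes at some time, at most $8\zeta M/\alpha+O(1)<t_0$, at which already $y_m\leq\alpha/4$. It then stays zero until $t_0$. Indeed, while $x_3\leq1/4$, \eqref{reg} gives $x_m\geq1/2$, and type I leaves $m$ at rate at most $\alpha<F_3$.

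During this step, $x_m+\beta$ decreases at rate at least $1/2$ while $x_m>1$. So $x_m\leq1$ at some time in $[1,t_0]$. By \eqref{mono}, from $t_0$ on we have
\begin{equation}\label{sharp}
x_m\leq1+o(1),\qquad x_4<3,\qquad w>-2,\qquad x_5\leq N .
\end{equation}

\paragraph{Step 3: the platoon fills link 3.}
Let $t_1$ be the first time after $t_0$ with $x_1=1$ or $x_4=1/(2M)$. On $[t_0,t_1]$, \eqref{reg} and \eqref{sharp} give $|x_m-1|<1/M$ and $w>1-1/M$. So \eqref{choice} excludes link 1, (F2) applies, and $t_1-t_0\leq8M/\alpha$.

As long as $\varphi\leq1+\alpha/4$, the informed share on link 1 is at least $3\alpha/8$. By (F2), $x_1=\Omega(M)$ and $\dot\varphi=O(1/M)$ during this time. From $\dot y_m=\varphi-2y_m/x_m$ and $|2y_m(t_0)-\varphi(t_0)|\leq1/2$ we get
\[
|2y_m-\varphi|\leq\tfrac12e^{-2(t-t_0)}+O(1/M).
\]
Since $\varphi$ starts below $\alpha/16$ and rises slowly, the outflow $2y_m/x_m$ of type I stays below $F_3$. So $x_3=x_4=0$ until $\varphi$ reaches $1+\alpha/4$. At that time $2y_m>1+\alpha/8$, and this inequality persists up to $t_1$ because $\varphi$ is nondecreasing. Type I then leaves $m$ at a rate above 1, and the inflow of link 4 is below $F_4$. Thus $x_4=0$ on all of $[t_0,t_1]$, and $x_1(t_1)=1$.

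On this interval $\frac{d}{dt}(x_3+y_m)\geq\varphi-F_3$, with equality when $x_3>0$. We always have $\varphi-F_3\leq\chi$. By (F2), $\varphi-F_3\geq\chi/2$ during a final period of length $\Omega(M)$. Hence
\[
\Omega(M)\leq x_3(t_1)\leq2+8\chi M/\alpha=2+\zeta M/2 .
\]
Moreover, $w\geq1-o(1)$ on $[t_0,t_1]$. By \eqref{choice}, link 5 fills at rate at least $\alpha\Lambda$ while $x_5<N-1$, and link 2 drains at rate at least $\alpha\Lambda$ while $x_2>1$. So $x_5(t_1)\geq N-1$ and $x_2(t_1)\leq1$.

\paragraph{Step 4: capacity is lost and link 1 refills.}
Let $t_2=t_1+8/\alpha\leq T$. On $[t_1,t_2]$ we have $x_3>3>x_4$. Since $V(t_1)\geq-3$ and $V(t_2)\leq3$, (F3) gives
\[
\int_{t_1}^{t_2}(2-f_m)\geq8-6=2 .
\]
In particular $x_m=0$, and thus $w\leq0$, at some time in this interval. At that time \eqref{reg} gives $x_1\geq3M/4$. Hence $x_1(t_2)>M/2$.

By \eqref{choice} and \eqref{sharp}, $x_1\leq3M$ and $x_2\leq3$ on $[t_1,t_2]$. The bound on the decrease of $x_1+x_2+x_5$ then gives $x_5(t_2)\geq N-O(M)>N-M^2$. Also $y_1+x_3\leq\zeta M/2+O(1)<\zeta M$ at $t_2$. Together with \eqref{sharp} and the strict bound on $x_5^{\rm IV}$, these inequalities place $z(t_2)$ in $\operatorname{int}S$. This completes the proof of Lemma~\ref{cycle}. \qed

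\end{document}
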